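\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{{\mathbb R}}
\newcommand{\N}{{\mathbb N}}
\newcommand{\Y}{{\mathcal Y}}
\newcommand{\ReLU}{{\rm ReLU}}

\begin{document}

\title[Global universality by Taylor's formula]
{A short proof of the global universality of the $k$-rectified linear unit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hatano, Ikeda, Ishikawa and Sawano proved that two-layer neural networks
with the $k$-rectified linear unit are dense in a weighted space of
continuous functions on the whole real line. This note derives their theorem
from Taylor's formula and one Lipschitz estimate. The proof needs no duality,
no induction on $k$, no combinatorial identity and no compactly supported
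network. Their results on $k$-sigmoidal functions and on Banach lattices
follow in a few lines each.
\end{abstract}

\maketitle

\section{Introduction}

This note aims to prove the global universality theorem of Hatano, Ikeda,
Ishikawa and Sawano \cite{HIIS22} by calculus alone.
Let $k\in\N=\{1,2,\ldots\}$. The $k$-rectified linear unit and its reflection
are
\[
\ReLU^k(x)=\ReLU^k_+(x):=\max(0,x)^k,
\qquad
\ReLU^k_-(x):=\max(0,-x)^k.
\]
The two-layer networks with an activation function $\sigma$ form the space
\[
H_\sigma(\R):={\rm Span}\{\sigma(a\cdot+b)\,:\,a,b\in\R,\ a\ne0\}.
\]
We take complex scalars; the proofs are the same for real ones.
For $\sigma=\ReLU^k$, these networks lie in the space
\[
\Y_k(\R):=\left\{f\in C(\R)\,:\,
\frac{f(x)}{1+|x|^k}\mbox{ has finite limits at $+\infty$ and at $-\infty$}
\right\},
\]
where the two limits may differ. Its norm is
\[
\|f\|_{\Y_k}:=\sup_{x\in\R}\frac{|f(x)|}{1+|x|^k}.
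\]
Here is the theorem that we reprove.

\begin{theorem}[{\cite[Theorem 1.1]{HIIS22}}]\label{thm:main}
Let $k\in\N$. Every $f\in\Y_k(\R)$ is the limit, in the norm
$\|\cdot\|_{\Y_k}$, of a sequence in $H_{\ReLU^k}(\R)$.
\end{theorem}

After subtracting multiples of $\ReLU^k_\pm$, it is enough to approximate a
function $\varphi\in C^\infty_{\rm c}(\R)$. Taylor's formula writes $\varphi$
as an integral of the units $\ReLU^k(\cdot-t)$ over a bounded range of $t$.
Rounding $t$ down to a multiple of $1/n$ turns this integral into a finite
network. The error at $x$ is ${\rm O}((1+|x|)^{k-1}/n)$. It may be unbounded
in $x$, but the weight absorbs it, and this finishes the proof.

Theorem \ref{thm:main} is a counterpart on the whole line of the following
classical result, which we recall only for comparison.

\begin{theorem}[Cybenko \cite{Cybenko89}]\label{thm:Cybenko}
Suppose that $\sigma:\R\to\R$ is continuous and tends to $0$ at $-\infty$ and
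to $1$ at $+\infty$. Then every continuous function on a compact set
$K\subset\R$ is a uniform limit on $K$ of elements of $H_\sigma(\R)$.
\end{theorem}

Like Cybenko's proof, the proof of Theorem \ref{thm:main} in \cite{HIIS22}
rests on the Hahn--Banach and Riesz representation theorems. Most of its work
goes into approximating $C_{\rm c}(\R)$ uniformly by compactly supported
networks \cite[Lemmas 2.2 and 2.3]{HIIS22}. This is an induction on $k$ which
starts from the case $k=1$ in \cite{HIIS20}, and each step cancels a tail by
means of a binomial identity. We know of no other proof in the literature,
although other known tools could replace that induction. One is approximation
by B-splines, which Mhaskar and Micchelli \cite{MM92} applied to networks on
compact sets; it again requires an exact cancellation of the tails. Others are
the general theorems of van Nuland \cite{vanNuland24} and of Neufeld and
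Schmocker \cite{NS24}, which rely on duality and Fourier analysis. (The latter
would be applied to $\ReLU^k(\cdot+1)-\ReLU^k$, since it requires the
activation function to grow more slowly than the weight.)

The ingredients of our proof are old. Taylor's formula is a standard source of
integral representations by $\ReLU^k$; see Klusowski and Barron \cite{KB18} and
Xu \cite[\S3.2]{Xu20} on bounded domains, and see Abdeljawad and Grohs
\cite[\S4]{AG21} for related representations on the line. Leshno, Lin, Pinkus
and Schocken \cite{LLPS93} turned convolutions into networks by Riemann sums
on compact sets. The subtraction of $\ReLU^k_\pm$ followed by a cut-off appears
in \cite[\S1 and \S3]{HIIS22}. What this note adds is the observation that the
discretized Taylor formula already converges in $\Y_k(\R)$, so that the tails
never have to be cancelled.

We also recover the two other theorems of \cite{HIIS22}. A continuous function
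$\sigma:\R\to\R$ is called $k$-sigmoidal \cite{MM92} when $\sigma(x)/x^k$ tends
to $0$ at $-\infty$ and to $1$ at $+\infty$. In that case
$H_\sigma(\R)\subset\Y_k(\R)$.

\begin{theorem}[{\cite[Theorem 1.3]{HIIS22}}]\label{thm:sigmoidal}
Theorem \ref{thm:main} remains true when $H_{\ReLU^k}(\R)$ is replaced by
$H_\sigma(\R)$ for any $k$-sigmoidal function $\sigma$.
\end{theorem}

For an open set $\Omega\subset\R$, let $H_{\ReLU^k}(\Omega)$ and $\Y_k(\Omega)$
consist of the restrictions to $\Omega$ of the functions in $H_{\ReLU^k}(\R)$
and $\Y_k(\R)$. The norm of $f\in\Y_k(\Omega)$ is the infimum of the norms of
its extensions in $\Y_k(\R)$.

\begin{theorem}[{\cite[Theorem 1.4]{HIIS22}}]\label{thm:lattice}
Let $X(\Omega)$ be a Banach lattice of measurable functions on $\Omega$, or
indeed any normed space, into which $\Y_k(\Omega)$ is continuously embedded.
Then the subspaces
\[
H_{\ReLU^k}(\Omega)
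\quad\mbox{and}\quad
{\mathbb C}(\ReLU^k_+|\Omega)+{\mathbb C}(\ReLU^k_-|\Omega)+C_{\rm c}(\R)|\Omega
\]
have the same closure in $X(\Omega)$.
\end{theorem}

\begin{remark}
Our networks need not be compactly supported. Thus we bypass
\cite[Lemma 2.3]{HIIS22} and do not reprove it. None of the results cited above
is used below.
\end{remark}

\section{Proof of Theorem \ref{thm:main}}

The proof consists of two lemmas. The first one is the routine reduction to
test functions.

\begin{lemma}\label{lem:reduction}
The space ${\mathbb C}\ReLU^k_++{\mathbb C}\ReLU^k_-+C^\infty_{\rm c}(\R)$ is
dense in $\Y_k(\R)$.
\end{lemma}

\begin{proof}
Let $f\in\Y_k(\R)$ and $\varepsilon>0$. Put
\[
g:=f-\beta_+\ReLU^k_+-\beta_-\ReLU^k_-,
\qquad
\beta_\pm:=\lim_{x\to\pm\infty}\frac{f(x)}{1+|x|^k}.
\]
Then $|g(x)|\le\varepsilon(1+|x|^k)$ outside some compact interval. Take
$\chi\in C_{\rm c}(\R)$ with $0\le\chi\le1$ and $\chi=1$ on that interval, so
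that $\|g-\chi g\|_{\Y_k}\le\varepsilon$. Mollifying $\chi g\in C_{\rm c}(\R)$
gives $\varphi\in C^\infty_{\rm c}(\R)$ with
$\sup|\chi g-\varphi|\le\varepsilon$. Hence
$\|g-\varphi\|_{\Y_k}\le2\varepsilon$.
\end{proof}

The second one approximates a test function by an explicit network.

\begin{lemma}\label{lem:Taylor}
Let $\varphi\in C^\infty_{\rm c}(\R)$ be supported in $[-R,R]$, where $R\in\N$.
Then the networks
\[
\varphi_n:=\frac1{k!}\sum_{j=-nR}^{nR-1}
\left(\int_{j/n}^{(j+1)/n}\varphi^{(k+1)}(t)\,dt\right)
\ReLU^k\left(\cdot-\frac jn\right)
\qquad(n\in\N)
\]
converge to $\varphi$ in $\Y_k(\R)$.
\end{lemma}

\begin{proof}
Let $x\in\R$. Taylor's formula, that is, $k$ integrations by parts, gives
\begin{equation}\label{eq:Taylor}
\varphi(x)
=\frac1{k!}\int_{-\infty}^x\varphi^{(k+1)}(t)(x-t)^k\,dt
=\frac1{k!}\int_{-R}^R\varphi^{(k+1)}(t)\,\ReLU^k(x-t)\,dt.
\end{equation}
Replacing $\ReLU^k(x-t)$ by $\ReLU^k(x-t_n)$, where $t_n:=\lfloor nt\rfloor/n$,
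turns the right-hand side into $\varphi_n(x)$. Here $t,t_n\in[-R,R]$ and
$|t-t_n|\le1/n$. Since $\ReLU^k$ has the Lipschitz constant $kM^{k-1}$ on
$[-M,M]$, the choice $M=|x|+R\le(1+R)\max(1,|x|)$ yields
\[
|\ReLU^k(x-t)-\ReLU^k(x-t_n)|
\le\frac{k(|x|+R)^{k-1}}n
\le\frac{k(1+R)^{k-1}}n(1+|x|^k).
\]
Therefore
\[
\|\varphi-\varphi_n\|_{\Y_k}
\le\frac{(1+R)^{k-1}}{(k-1)!\,n}\int_{-R}^R|\varphi^{(k+1)}(t)|\,dt
\longrightarrow0
\qquad(n\to\infty).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The closure of $H_{\ReLU^k}(\R)$ is a linear subspace which contains
$\ReLU^k_\pm$ and, by Lemma \ref{lem:Taylor}, $C^\infty_{\rm c}(\R)$. By Lemma
\ref{lem:reduction} it is all of $\Y_k(\R)$.
\end{proof}

For $k$-sigmoidal functions we rescale as in \cite{HIIS22,MM92}. The rescaled
functions converge in norm, so duality is not needed here either.

\begin{proof}[Proof of Theorem \ref{thm:sigmoidal}]
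Let $\varepsilon>0$. Since $\sigma$ is continuous and $k$-sigmoidal, there is a
constant $C_\varepsilon$ such that
$|\sigma(y)-\ReLU^k(y)|\le\varepsilon|y|^k+C_\varepsilon$ for all $y\in\R$.
Given $a\ne0$ and $b\in\R$, put $y=n(ax+b)$ and divide by $n^k(1+|x|^k)$:
\[
\left\|n^{-k}\sigma(n(a\cdot+b))-\ReLU^k(a\cdot+b)\right\|_{\Y_k}
\le\varepsilon(|a|+|b|)^k+C_\varepsilon n^{-k}.
\]
Letting $n\to\infty$ and then $\varepsilon\to0$, we find that the closure of
$H_\sigma(\R)$ contains $H_{\ReLU^k}(\R)$, which is dense by Theorem
\ref{thm:main}.
\end{proof}

\begin{remark}
The definition of $k$-sigmoidal functions in \cite{HIIS22} also allows $k=0$.
Theorem \ref{thm:sigmoidal} then concerns the uniform approximation of
continuous functions with finite limits at $\pm\infty$, and the same rounding
proves it. Lemma \ref{lem:reduction} holds, with the same proof, for
$\sigma(\pm\,\cdot)$ in place of $\ReLU^k_\pm$. For
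$\varphi\in C_{\rm c}^\infty(\R)$, compare
\[
\varphi(x)=\int_\R\varphi'(t)\,{\bf 1}_{(0,\infty)}(x-t)\,dt
\quad\mbox{with}\quad
\varphi_n(x):=\int_\R\varphi'(t)\,\sigma(nx-\lfloor nt\rfloor)\,dt,
\]
and note that $\varphi_n\in H_\sigma(\R)$. Choose $M>0$ such that
$|\sigma(y)-{\bf 1}_{(0,\infty)}(y)|\le\varepsilon$ for $|y|\ge M$. The two
kernels differ by at most $\varepsilon$ when $|x-t|\ge(M+1)/n$, so
\[
\|\varphi-\varphi_n\|_{L^\infty}
\le\varepsilon\|\varphi'\|_{L^1}
+\frac{2(M+1)}n(1+\|\sigma\|_{L^\infty})\|\varphi'\|_{L^\infty}.
\]
As $\varepsilon>0$ is arbitrary, $\varphi_n\to\varphi$ uniformly.
\end{remark}

\section{Proof of Theorem \ref{thm:lattice}}

By assumption, the restriction map $T:\Y_k(\R)\to X(\Omega)$, $Tf=f|\Omega$, is
continuous. Hence every dense subspace $D$ of $\Y_k(\R)$ satisfies
\[
T(D)\subset T(\Y_k(\R))\subset\overline{T(D)}^{\|\cdot\|_{X(\Omega)}},
\]
so that $T(D)$ has the same closure in $X(\Omega)$ as $\Y_k(\Omega)$. This
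applies to $D=H_{\ReLU^k}(\R)$ by Theorem \ref{thm:main}, and to
$D={\mathbb C}\ReLU^k_++{\mathbb C}\ReLU^k_-+C_{\rm c}(\R)$ by Lemma
\ref{lem:reduction}. The two closures in the theorem therefore coincide.
\qed

\end{document}
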